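\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\mh}{m_{\mathrm{harm}}}
\newcommand{\emask}{\varepsilon_{\mathrm{mask}}}
\newcommand{\ecov}{\varepsilon_{\mathrm{cov},k}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Risk Bounds for General Multi-User Distributed Computing\\[0.4em]
\large A Short Achievability Proof by Thinning, Two Counterexamples, and a Corrected Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Khalesi's \emph{General Multi-User Distributed Computing} (GMUDC). That theorem gives an upper bound on the risk of masked random Fourier features with ridge decoding, and a lower bound on the risk of every design by a tail sum of kernel eigenvalues. It cannot be proved at full strength, because the lower bound is false, even for the proposed scheme itself. The upper bound is true as written, but under masking no admissible regularization rule makes it tend to zero. We give a short, self-contained proof of a sharper upper bound. It has explicit constants and one additional term, which measures the distortion of the kernel by the masks, and it implies the stated bound. The proof consists of a thinning inequality, one variance computation, and a leave-one-out identity, and uses no Bernstein inequality or operator perturbation. We also determine the optimal quenched and annealed risks exactly, and prove valid spectral lower bounds for linear decoders.
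\end{abstract}

\section{Introduction}

In multi-user distributed computing, each server evaluates only a few subfunctions and reaches only a few users. One asks how accurately the users can then recover their desired functions. Linearly separable demands are studied in~\cite{KE1,KE2,NPME}, and a learning-theoretic treatment of coded computing is given in~\cite{MTM}. The GMUDC model of Khalesi~\cite{Kh} allows each demand to be any function of norm at most $B$ in a reproducing-kernel Hilbert space (RKHS).

The main result of that paper, \cite[Theorem~1]{Kh}, concerns a fixed topology in which each server computes a fraction $\gamma$ of the subfunctions and user $k$ receives $m_k$ real symbols. In the notation of Sections~\ref{sec:model} and~\ref{sec:results}, it makes two assertions. The first is that, for a suitable ridge parameter $\lambda=\lambda(M,m_1,\dots,m_K)$, the masked random-feature scheme satisfies
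\begin{equation}\label{eq:claimA}
\Risk\le\Big(\frac2\gamma+C_1\Big)\frac{B^2}{\gamma\,\mh}\log\frac2{\delta'}
+C_2\frac{\sigma^2d_\lambda}{M}+C_3B^2\lambda
\end{equation}
with probability at least $1-\delta'$, where the constants are absolute. The second is that
\begin{equation}\label{eq:claimC}
\inf_{\mathcal D}\Risk\ge\frac{B^2}{K}\sum_{k=1}^K\Big[\Big(\sum_{j>m_k}\lambda_j\Big)\vee\epsilon_k\Big],
\end{equation}
where the $\lambda_j$ are the kernel eigenvalues and $\epsilon_k>0$ whenever user $k$ misses an essential coordinate.

\paragraph*{Scope of the results}
We prove \eqref{eq:claimA} and disprove \eqref{eq:claimC}. Thus we do not prove the theorem in its stated form, and no such proof exists. The bound \eqref{eq:claimA} also needs care. It holds for all targets only because $\lambda$ may be taken of constant order, in which case it is no better than the risk of the zero decoder. Its intended content is a risk that vanishes as the numbers of features and samples grow. This can fail whenever $\gamma<1$, even if every coordinate is covered. We prove that it holds for targets in the RKHS of the kernel that the masked features actually generate.

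\paragraph*{Methods and novelties}
The argument in \cite{Kh} approximates the kernel and then transfers the error to the target. We approximate the target directly. The high-probability statement then comes from one observation: deleting features cannot improve the best fit. Consequently, the $L_q$ norm of the best-fit error is at most its \emph{mean} when each feature is kept with probability $1/q$. This mean is bounded by a variance computation, and $q\approx\log(1/\delta')$ gives the confidence factor in \eqref{eq:claimA}.

\paragraph*{Comparison with previous work}
Random Fourier features are due to Rahimi and Recht~\cite{RR07,RR08}. The variance computation is Maurey's sampling argument~\cite{Pisier,Barron}. Our ridge lemma combines the leave-one-out method of Zhang~\cite{Zhang} with the variance bound of Mourtada and Rosasco~\cite{MR}. The closest complete analysis of random-feature ridge regression that we know is that of Lanthaler and Nelsen~\cite{LN}. Section~\ref{sec:comparison} gives further details and credits. All the lemmas we use are proved here.

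\paragraph*{Main Contributions}
\begin{itemize}
\item \textbf{A short achievability proof.} Theorem~\ref{thm:ach} yields \eqref{eq:claimA} with $(C_1,C_2,C_3)=(24,2,16)$ for an explicit range of $\lambda$.
\item \textbf{Two counterexamples.} One rules out a vanishing form of \eqref{eq:claimA} under masking. The other refutes \eqref{eq:claimC}.
\item \textbf{A corrected converse.} Theorems~\ref{thm:conv} and~\ref{thm:ann} identify the optimal risks and give hypotheses under which the eigenvalue tail is a lower bound.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} contains the theorems and the counterexamples. Section~\ref{sec:comparison} compares the proofs with earlier ones, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The vector $u_{\mathcal S}$ is obtained from $u$ by setting the coordinates outside $\mathcal S$ to zero. The Euclidean norm is $|\cdot|$, and the norm of $L_2(\rho)$ is $\|\cdot\|_\rho$. For a random variable $Y$, we set $\|Y\|_q=(\E|Y|^q)^{1/q}$. The RKHS of a kernel $\Kc$ is $\Hc_\Kc$, with norm $\|\cdot\|_\Kc$. Logarithms without a subscript are natural.

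\section{System Model}\label{sec:model}

We use the model of \cite{Kh}, with $K$ users, $N$ servers, $L$ subfunctions, and $T$ shots. A random input $X\in\mathcal X$ produces the vector $U=\mathbf w(X)\in\R^L$ of subfunction values, whose law is $\rho$. User $k$ wants $h_k(U)$.

\subsection{Problem Formulation}
Server $n$ computes the coordinates in a set $\mathcal S_n\subseteq[L]$ of size $\Gamma$ and is linked to a set $\mathcal T_n\subseteq[K]$ of at most $\Delta$ users. The topology consists of $\mathsf A=(\mathcal S_n)_n$ and $\mathsf L=(\mathcal T_n)_n$, and we put $\gamma=\Gamma/L$ and $\delta=\Delta/K$. In each shot, server $n$ sends its users one real number, a measurable function of $U_{\mathcal S_n}$. The encoders may use randomness independent of $U$. The number of symbols received by user $k$ and the set of coordinates visible to it are
\[
m_k=T\,|\{n:k\in\mathcal T_n\}|,\qquad
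\mathcal V_k=\bigcup_{n:\,k\in\mathcal T_n}\mathcal S_n .
\]
The user applies a measurable decoder to its received vector $\Phi_k(U)\in\R^{m_k}$ and obtains $\widehat h_k(U)$. The decoder is \emph{linear} if $\widehat h_k=\beta^\top\Phi_k$ for a vector $\beta$ that does not depend on $U$. A design $\mathcal D$ is a choice of all encoders and decoders.

\subsection{Risk Criteria and Optimization Problems}
The quenched risk is
\[
\Risk=\Risk(\mathcal D\mid\mathsf A,\mathsf L)=\frac1K\sum_{k=1}^K\|\widehat h_k-h_k\|_\rho^2 .
\]
Problem \textbf{P1} is to minimize it for a fixed topology. Problem \textbf{P2} is to minimize the annealed risk $\overline\Risk(\mathcal D)=\E_{\mathsf A,\mathsf L}\Risk$. There the $\mathcal S_n$ and $\mathcal T_n$ are independent uniform subsets of sizes $\Gamma$ and $\Delta$. The design is chosen before they are drawn, and each encoder may depend on its own $\mathcal S_n$.

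\section{Results}\label{sec:results}

\subsection{Setup and Assumptions}
The kernel is $\Kc(u,v)=\int\cos(\omega^\top(u-v))\,d\mu(\omega)$ for a probability measure $\mu$ on $\R^L$. Its integral operator on $L_2(\rho)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. Unless stated otherwise, the targets are scalar and $\|h_k\|_\Kc\le B$, where $B>0$. Since $\Kc(u,u)=1$, this implies $|h_k|\le B$. A coordinate is \emph{essential} for user $k$ if $h_k$ takes different values at two points of $\mathbf w(\mathcal X)$ that differ only in that coordinate.

The scheme of \cite{Kh} draws independent $\omega_{n,t}\sim\mu$ and $b_{n,t}\sim\mathrm{Unif}[0,2\pi)$, and transmits
\begin{equation}\label{eq:enc}
z_{n,t}(u)=\sqrt{2/\gamma}\,\cos(\omega_{n,t}^\top u_{\mathcal S_n}+b_{n,t}).
\end{equation}
Independently of these draws, user $k$ has i.i.d.\ training inputs $U_1,\dots,U_M\sim\rho$ with labels $h_k(U_i)+\xi_i$. Given the inputs, the $\xi_i$ are independent and centered, with variance at most $\sigma^2$. The user outputs $\widehat h_k=\widehat\beta^\top\Phi_k$, where
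\begin{equation}\label{eq:dec}
\widehat\beta=\arg\min_\beta\ \frac1M\sum_{i=1}^M\big(h_k(U_i)+\xi_i-\beta^\top\Phi_k(U_i)\big)^2+\lambda|\beta|^2 .
\end{equation}
As in \cite[Appendix~E]{Kh}, the risk of this scheme is averaged over the training data, so it is a function of the encoder draws. When discussing the scheme we assume that every $m_k\ge1$, and we set
\[
\frac1{\mh}=\frac1K\sum_k\frac1{m_k},\qquad
m_{\max}=\max_km_k,\qquad
d_\lambda=\frac1K\sum_k\tr\big(G_k(G_k+\lambda I)^{-1}\big),
\]
where $G_k=\int\Phi_k\Phi_k^\top d\rho$. As in \cite{Kh}, $\gamma\ge c_0$ for a fixed $c_0>0$.

Averaging over the phases shows that the features of user $k$ generate the kernel
\begin{equation}\label{eq:Kk}
\Kc_k(u,v)\triangleq\frac1{m_k}\E\big[\Phi_k(u)^\top\Phi_k(v)\big]
=\frac{T}{\gamma m_k}\sum_{n:\,k\in\mathcal T_n}\Kc(u_{\mathcal S_n},v_{\mathcal S_n}).
\end{equation}
Since $\Kc_k(u,u)=1/\gamma$, we have $\Kc_k=\Kc$ if and only if $\gamma=1$. We define the masking and coverage errors
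\[
\varepsilon_{\mathrm{mask},k}=\inf_{\|g\|_{\Kc_k}\le B}\|h_k-g\|_\rho^2,\qquad
\ecov=\E\big(h_k(U)-\E[h_k(U)\mid U_{\mathcal V_k}]\big)^2,
\]
and put $\emask=\frac1K\sum_k\varepsilon_{\mathrm{mask},k}$. All these quantities lie in $[0,B^2]$.

\subsection{Main Results}

\begin{theorem}[Quenched achievability]\label{thm:ach}
Fix $(\mathsf A,\mathsf L)$, $\delta'\in(0,1)$, and $\lambda\ge2m_{\max}/(\gamma M)$. With probability at least $1-\delta'$ over the encoder draws, the scheme \eqref{eq:enc}--\eqref{eq:dec} satisfies
\begin{equation}\label{eq:ach}
\Risk\le\frac{24B^2}{\gamma\,\mh}\log\frac2{\delta'}+\frac{2\sigma^2d_\lambda}{M}+8B^2\lambda+8\,\emask .
\end{equation}
In particular, \eqref{eq:claimA} holds with $(C_1,C_2,C_3)=(24,2,16)$ whenever
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{2m_{\max}}{\gamma M}\vee\frac{\emask}{B^2}.
\end{equation}
\end{theorem}

\begin{remark}
The choice $\lambda=1\vee\frac{2m_{\max}}{c_0M}$ satisfies \eqref{eq:lambda} for all targets, so the achievability assertion of \cite{Kh} holds as written. The informative case is $\emask=0$. It occurs whenever $\|h_k\|_{\Kc_k}\le B$ for all $k$, and therefore always when $\gamma=1$. One may then take $\lambda=2m_{\max}/(c_0M)$, which vanishes as $M\to\infty$. The proof in \cite{Kh} uses the identity $\Kc_k=\Kc$, which would place every target in this case.
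\end{remark}

\begin{theorem}[Quenched converse]\label{thm:conv}
Fix $(\mathsf A,\mathsf L)$.

\noindent\textup{(a)} The value of P1 is
\[
\inf_{\mathcal D}\Risk(\mathcal D\mid\mathsf A,\mathsf L)=\frac1K\sum_{k=1}^K\ecov .
\]
If $\rho$ has a positive density on an open box containing $\mathbf w(\mathcal X)$, then $\ecov>0$ whenever $\mathcal V_k$ misses an essential coordinate.

\noindent\textup{(b)} Fix possibly randomized encoders that do not depend on the targets. There are deterministic targets with $\|h_k\|_\Kc\le B$ such that all linear decoders satisfy
\[
\E\Risk\ge\frac1K\sum_{k=1}^K\Big[\frac{B^2\lambda_{2m_k}}2\vee\ecov\Big].
\]

\noindent\textup{(c)} Suppose instead that the targets are measurable random functions, independent of the encoders, with $\E[h_k(u)h_k(v)]=B^2\Kc(u,v)$. They need not belong to $\Hc_\Kc$. Then all linear decoders satisfy
\[
\E\Risk\ge\frac1K\sum_{k=1}^K\Big[\Big(B^2\sum_{j>m_k}\lambda_j\Big)\vee\E\,\ecov\Big].
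\]
\end{theorem}

\begin{remark}
Positivity in (a) needs a hypothesis on $\rho$. If $\mathbf w$ is the identity on $\R^2$, $U_1=U_2$ almost surely, and $\mathcal V_k=\{1\}$, then $\ecov=0$ even when the second coordinate is essential.
\end{remark}

\begin{theorem}[Annealed optimum]\label{thm:ann}
Suppose that $h_k$ is a function of $r_k$ coordinates, and let $r_{\mathrm{avg}}=\frac1K\sum_kr_k$. Then
\[
\inf_{\mathcal D}\overline\Risk(\mathcal D)=\frac1K\sum_{k=1}^K\E_{\mathsf A,\mathsf L}\,\ecov
\le B^2r_{\mathrm{avg}}\,e^{-\gamma N\delta}.
\]
\end{theorem}

\begin{remark}
The upper bound in \cite[Theorem~2]{Kh} is a sum of nonnegative terms, one of which is $r_{\mathrm{avg}}e^{-\gamma N\delta}$. Theorem~\ref{thm:ann} implies it for $B\le1$, and for all $B$ once that term is multiplied by $B^2$.
\end{remark}

\subsection{Proof Sketches}
For Theorem~\ref{thm:ach}, a leave-one-out identity bounds the risk of user $k$ by a noise term plus four times
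\begin{equation}\label{eq:Ak}
A_k\triangleq\min_\beta\big\{\|h_k-\beta^\top\Phi_k\|_\rho^2+\lambda|\beta|^2\big\}.
\end{equation}
Thinning and a variance computation bound $\|A_k\|_q$, and Markov's inequality finishes the proof. Theorems~\ref{thm:conv}(a) and~\ref{thm:ann} hold because one noiseless real symbol can carry everything a server knows. Parts (b) and (c) of Theorem~\ref{thm:conv} hold because a linear decoder confines $\widehat h_k$ to a subspace of dimension at most $m_k$.

\subsection{Worked Example: Masking Removes Interactions}\label{ex:mask}
Let $\Gamma<L$, $U\sim\mathcal N(0,I_L)$, and $\Kc(u,v)=e^{-|u-v|^2/2}$. Give every user the target
\[
h(u)=B\,u_1u_2\cdots u_L\,e^{-|u|^2/2}.
\]
Expanding $e^{u^\top v}$ over multi-indices gives $\Kc(u,v)=\sum_\alpha e_\alpha(u)e_\alpha(v)$, where $e_\alpha(u)=u^\alpha e^{-|u|^2/2}/\sqrt{\alpha!}$. Thus $\Kc(u,v)-e_\alpha(u)e_\alpha(v)$ is a positive semidefinite kernel, which is equivalent to $\|e_\alpha\|_\Kc\le1$. Hence $\|h\|_\Kc\le B$.

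The function $h$ is odd in each coordinate, while each transmitted symbol ignores some coordinate. So $h$ is orthogonal in $L_2(\rho)$ to every symbol. For every topology, every encoder draw, and all $T$, $M$, and $\lambda$, the scheme therefore has
\[
\Risk\ge\|h\|_\rho^2=B^2\Big(\frac1{\sqrt{2\pi}}\int s^2e^{-3s^2/2}\,ds\Big)^L=3^{-3L/2}B^2 .
\]

In particular, take $L=N=2$, $K=\Gamma=\Delta=1$, $\mathcal S_n=\{n\}$, $\mathcal T_n=\{1\}$, and $\sigma=0$. Both coordinates are covered, yet $\Risk\ge B^2/27$. Any rule $\lambda(M,m_1)$ for which \eqref{eq:claimA} holds must then satisfy $\liminf_{T\to\infty}C_3\lambda\ge1/27$, however $M$ grows. Hence the right side of \eqref{eq:claimA} cannot tend to zero, and the last term of \eqref{eq:ach} cannot be dropped. Two servers with $\Gamma=L-1$ give the same conclusion, with a smaller floor, for $\gamma$ arbitrarily close to $1$.

\subsection{Worked Example: The Eigenvalue Tail Is Not a Lower Bound}\label{ex:tail}
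Let $K=N=L=\Gamma=\Delta=1$, $\mathcal T_1=\{1\}$, and $\sigma=0$, so that $m_1=T$ and $\gamma=1$. Use the same Gaussian kernel, and let $\rho$ be uniform on the $2T$ points $3,6,\dots,6T$. The kernel matrix of these points has unit diagonal, and its off-diagonal row sums are at most $2\sum_{r\ge1}e^{-9r^2/2}<1/2$. Its eigenvalues are therefore at least $1/2$. The integral operator is this matrix divided by $2T$, so
\[
\lambda_j\ge\frac1{4T}\quad(j\le2T),\qquad\sum_{j>T}\lambda_j\ge\frac14 .
\]
Thus \eqref{eq:claimC} asserts that every design has risk at least $B^2/4$. But the server can send $U$ and the user can evaluate $h_1(U)$, which gives risk $0$ for every target. The topology is the only one in its ensemble, so the lower bound of \cite[Theorem~2]{Kh} fails as well.

Restricting the designs to the scheme \eqref{eq:enc}--\eqref{eq:dec} does not help. Apply Theorem~\ref{thm:ach} with $M=2T^2$, $\lambda=1/T$, and $\delta'=1/2$. For each target, with probability at least $1/2$,
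\[
\Risk\le(24\log4+8)\frac{B^2}T<\frac{42B^2}{T},
\]
which contradicts \eqref{eq:claimC} for $T\ge168$. On the other hand, Theorem~\ref{thm:conv}(b) gives a target with $\E\Risk\ge B^2/(8T)$. So the order $1/\mh$ in \eqref{eq:ach} cannot be improved uniformly over input laws.

\section{Comparison}\label{sec:comparison}

The achievability proof in \cite{Kh} passes through a variance estimate for products of masked features, Bernstein's inequality for the empirical kernel, a comparison of integral operators, and a ridge decomposition. Two of its steps fail. Appendix~D of \cite{Kh} takes the masked features to be unbiased for $\Kc$, contrary to \eqref{eq:Kk}. Appendix~B bounds the approximation error by $B^2$ times a Hilbert--Schmidt norm and then replaces that norm by its square. Without this replacement, the argument gives only the rate $m_k^{-1/2}$. Our proof never estimates the empirical kernel and obtains $m_k^{-1}$ directly.

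The converse in \cite[Appendix~F]{Kh} assumes that a measurable decoder of $m$ symbols ranges over an $m$-dimensional subspace. This is true for linear decoders but not in general. It then uses a target whose squared eigen-coefficients are $B^2\lambda_j$ for all $j>m$. Each nonzero coefficient of this target already exhausts the norm budget. The squared Kolmogorov $m$-width of the RKHS ball is in fact $B^2\lambda_{m+1}$~\cite{Pinkus}. The tail sum is an average-case quantity, and the trace argument we use for it is classical; see Ismagilov~\cite{Ism} and Wu and Long~\cite{WL}.

For unmasked features, rates of the type in Theorem~\ref{thm:ach} are known. Rudi and Rosasco~\cite{RuRo} and Bach~\cite{Bach} obtain them, up to logarithms, through operator concentration. Lanthaler and Nelsen~\cite{LN} remove the logarithms and allow misspecified targets. They also approximate the target directly, using truncated coefficients and a Bernstein inequality in Hilbert space, and then bound a generalization gap. The learning bounds in \cite{RuRo,LN} hold with high probability over the training data as well, which \eqref{eq:claimA} does not require and we do not claim. In our proof, the short induction of Lemma~\ref{lem:thin} replaces truncation and concentration. It allows the features to have different laws, as different masks require. It also bounds a norm, so averaging over users costs no factor $\log K$.

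Lemma~\ref{lem:thin} is a functional form of a familiar amplification principle for monotone events; see Bollob\'as and Thomason~\cite{BT} and Grimmett~\cite[Ch.~2]{Grimmett}. A related norm inequality for nonincreasing Poisson functionals appears in \cite{NPY}. We do not claim the principle as new, but we have not seen it applied to random features. Finally, the fact that sparse frequencies generate additive kernels such as \eqref{eq:Kk} is known; see Harris~\cite{Harris} and Hashemi et al.~\cite{Hashemi}. The example in Section~\ref{ex:mask} rests on this fact.

\section{Conclusion}\label{sec:conclusion}

The GMUDC achievability bound follows from monotonicity, a variance computation, and exchangeability. It gives a vanishing risk when the targets are measured in the RKHS of the masked kernel. The stated converse is false: with measurable encoders and decoders, coverage alone determines the optimal risk. Spectral lower bounds do hold for linear decoders and target-independent encoders. We have not examined the Marchenko--Pastur comparison in \cite[Theorem~3]{Kh}.

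\subsection*{Future Research Directions}
\begin{itemize}
\item \textbf{Finite-rate links.} By Theorem~\ref{thm:conv}(a), the optimal risk does not depend on $T$. Quantized or noisy links would restore a trade-off between shots and accuracy.
\item \textbf{Interaction-aware assignments.} It would be useful to know how to choose the sets $\mathcal S_n$ so as to minimize $\emask$ under given budgets.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Kh} A. Khalesi, ``General multi-user distributed computing: A learning-theoretic RKHS framework for generic nonlinear target functions with topology-aware risk analysis,'' arXiv:2511.20127. Numbering refers to the version with Appendices A--J.
\bibitem{KE1} A. Khalesi and P. Elia, ``Multi-user linearly-separable distributed computing,'' arXiv:2206.11119, 2022.
\bibitem{KE2} A. Khalesi and P. Elia, ``Tessellated distributed computing,'' \emph{IEEE Trans. Inf. Theory}, 2025.
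\bibitem{NPME} K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, ``Fundamental limits of multi-user distributed computing of linearly separable functions,'' arXiv:2601.10603, 2026.
\bibitem{MTM} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, ``Coded computing for resilient distributed computing: A learning-theoretic framework,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{RR07} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{Proc. NIPS}, 2007.
\bibitem{RR08} A. Rahimi and B. Recht, ``Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning,'' in \emph{Proc. NIPS}, 2008.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~930--945, 1993.
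\bibitem{Zhang} T. Zhang, ``Leave-one-out bounds for kernel methods,'' \emph{Neural Comput.}, vol.~15, pp.~1397--1437, 2003.
\bibitem{MR} J. Mourtada and L. Rosasco, ``An elementary analysis of ridge regression with random design,'' arXiv:2203.08564, 2022.
\bibitem{LN} S. Lanthaler and N. H. Nelsen, ``Error bounds for learning with vector-valued random features,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2305.17170.
\bibitem{Pinkus} A. Pinkus, \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{Ism} R. S. Ismagilov, ``On $n$-dimensional diameters of compacts in a Hilbert space,'' \emph{Funct. Anal. Appl.}, vol.~2, pp.~125--132, 1968.
\bibitem{WL} L. Wu and J. Long, ``A spectral-based analysis of the separation between two-layer neural networks and linear methods,'' arXiv:2108.04964, 2021.
\bibitem{RuRo} A. Rudi and L. Rosasco, ``Generalization properties of learning with random features,'' in \emph{Proc. NIPS}, 2017.
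\bibitem{Bach} F. Bach, ``On the equivalence between kernel quadrature rules and random feature expansions,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.
\bibitem{BT} B. Bollob\'as and A. Thomason, ``Threshold functions,'' \emph{Combinatorica}, vol.~7, pp.~35--38, 1987.
\bibitem{Grimmett} G. Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.
\bibitem{NPY} I. Nourdin, G. Peccati, and X. Yang, ``Restricted hypercontractivity on the Poisson space,'' arXiv:1904.08211, 2019.
\bibitem{Harris} K. D. Harris, ``Additive function approximation in the brain,'' arXiv:1909.02603, 2019.
\bibitem{Hashemi} A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran, and R. Ward, ``Generalization bounds for sparse random feature expansions,'' arXiv:2103.03191, 2021.
\end{thebibliography}

\appendices

\section{Proofs of Theorems~\ref{thm:ach}, \ref{thm:conv}, and~\ref{thm:ann}}

\subsection{Proof of Theorem~\ref{thm:ach}}
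We use three lemmas, proved in Appendices~\ref{app:thin}--\ref{app:ridge}. Recall the definition \eqref{eq:Ak} of $A_k$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\theta_1,\dots,\theta_m$ be independent random elements. For each $J\subseteq[m]$, let $A(J)\ge0$ be a bounded measurable function of $(\theta_j)_{j\in J}$, and suppose that $A(J')\le A(J)$ whenever $J\subseteq J'$. Let $q\ge1$ be real. Let $\mathcal J$ contain each index with probability $1/q$, independently of the other indices and of the $\theta_j$. Then
\[
\|A([m])\|_q\le\E A(\mathcal J).
\]
\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
For all $q\ge1$ and $g\in\Hc_{\Kc_k}$,
\[
\|A_k\|_q\le\|h_k-g\|_\rho^2+\Big(\frac2\gamma+\lambda\Big)\frac{q}{m_k}\,\|g\|_{\Kc_k}^2 .
\]
\end{lemma}

\begin{lemma}[Ridge decoding]\label{lem:ridge}
Fix the encoder draws, and suppose that $|\Phi_k|^2\le\lambda M$ everywhere. Then, with the expectation taken over the training data,
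\[
\E\|\widehat h_k-h_k\|_\rho^2\le4A_k+\frac{2\sigma^2}M\tr\big(G_k(G_k+\lambda I)^{-1}\big).
\]
\end{lemma}

Put $q=\log_2(2/\delta')>1$. If $q\le m_k$, take the infimum over $\|g\|_{\Kc_k}\le B$ in Lemma~\ref{lem:approx} to get
\[
\|A_k\|_q\le\varepsilon_{\mathrm{mask},k}+\frac{2qB^2}{\gamma m_k}+B^2\lambda .
\]
This also holds if $q>m_k$, because $A_k\le\|h_k\|_\rho^2\le B^2$. By the triangle inequality, $\bar A=\frac1K\sum_kA_k$ satisfies
\[
\|\bar A\|_q\le Q\triangleq\emask+\frac{2qB^2}{\gamma\,\mh}+B^2\lambda .
\]
Markov's inequality gives $\mathbb P(\bar A>2Q)\le2^{-q}<\delta'$. Since $|\Phi_k|^2\le2m_k/\gamma\le\lambda M$, Lemma~\ref{lem:ridge} gives $\Risk\le4\bar A+2\sigma^2d_\lambda/M$ for every draw. Hence $\Risk\le8Q+2\sigma^2d_\lambda/M$ with probability at least $1-\delta'$. As $16/\log2<24$, this is \eqref{eq:ach}. Under \eqref{eq:lambda} we have $\emask\le B^2\lambda$, and \eqref{eq:claimA} follows. \hfill$\square$

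\begin{remark}
The proof also covers vector-valued targets, with squared norms and noise variances summed over the components. One applies Lemmas~\ref{lem:approx} and~\ref{lem:ridge} to each component and includes the sum over components in the triangle inequality.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:conv}}

\emph{Part (a).} Given the encoder randomness, $\widehat h_k(U)$ is a function of $U_{\mathcal V_k}$. The conditional expectation is the best such function, so
\begin{equation}\label{eq:floor}
\|\widehat h_k-h_k\|_\rho^2\ge\ecov .
\end{equation}

For the reverse inequality, note that for every $p$ there is a Borel map $\iota:\R^p\to\R$ with a Borel left inverse. To construct one, map each coordinate homeomorphically into $(0,1)$, interleave the binary digits of the results, and read the resulting $0/1$ sequence in base $3$. Let server $n$ send $\iota(\mathbf 1_{\mathcal S_n},U_{\mathcal S_n})$, where $\mathbf 1_{\mathcal S_n}$ is the indicator vector of $\mathcal S_n$ and $p=2L$. User $k$ recovers $\mathcal V_k$ and $U_{\mathcal V_k}$, and outputs $\E[h_k(U)\mid U_{\mathcal V_k}]$. This attains \eqref{eq:floor} for all users at once. (If $T\ge\Gamma$, the servers can simply send their coordinates.)

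Now assume the density hypothesis and suppose that $\ecov=0$. Write the points of the box as $(v,s)$, where $v$ collects the visible coordinates. Then $h_k(v,s)$ agrees Lebesgue-almost everywhere with a function of $v$. By Fubini's theorem, $h_k(v,s)=h_k(v,s')$ for almost all $(v,s,s')$. Functions in $\Hc_\Kc$ are continuous, so this holds for all $(v,s,s')$. Hence no coordinate outside $\mathcal V_k$ is essential.

\emph{Parts (b) and (c).} By \eqref{eq:floor}, it suffices to prove the spectral bounds for each user separately. Put $m=m_k$. Let $P$ be the orthogonal projection of $L_2(\rho)$ onto the square-integrable linear combinations of the received symbols. It has rank at most $m$, and a linear decoder has error at least $\|h-Ph\|_\rho^2$ on the target $h$.

Let $h$ be a random target independent of $P$, with $\E\|h\|_\rho^2<\infty$. The positive trace-class operator $Cf=\E[\langle h,f\rangle_\rho\,h]$ has eigenvalues $c_1\ge c_2\ge\cdots$ and orthonormal eigenvectors $v_j$. The numbers $\|Pv_j\|_\rho^2$ lie in $[0,1]$ and have sum at most $m$. Therefore
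\begin{equation}\label{eq:trace}
\E\big[\|h-Ph\|_\rho^2\,\big|\,P\big]=\sum_jc_j\big(1-\|Pv_j\|_\rho^2\big)\ge\sum_{j>m}c_j .
\end{equation}
In (c) we have $c_j=B^2\lambda_j$, which proves that part.

In (b) we may assume $\lambda_{2m}>0$. Let $\varphi_1,\dots,\varphi_{2m}$ be orthonormal kernel eigenfunctions for $\lambda_1,\dots,\lambda_{2m}$, with the representatives $\varphi_j=\lambda_j^{-1}\int\Kc(\cdot,v)\varphi_j(v)\,d\rho(v)$. The reproducing property gives $\|\varphi_j\|_\Kc^2=1/\lambda_j$. So each of the $2m$ functions $B\sqrt{\lambda_{2m}}\,\varphi_j$ has RKHS norm at most $B$. Choose $h$ uniformly among them. Then $c_1=\dots=c_{2m}=B^2\lambda_{2m}/(2m)$, and the right side of \eqref{eq:trace} equals $B^2\lambda_{2m}/2$. After averaging over $P$, at least one of these $2m$ targets satisfies $\E\|h-Ph\|_\rho^2\ge B^2\lambda_{2m}/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ann}}
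In the design built for Theorem~\ref{thm:conv}(a), each encoder uses only its own assignment, and each decoder learns $\mathcal V_k$ from the received symbols. A user with no links outputs $\E h_k(U)$. This design is admissible for P2 and optimal for every topology, which proves the equality.

A given coordinate lies outside $\mathcal V_k$ with probability $(1-\gamma\delta)^N\le e^{-\gamma N\delta}$. If all $r_k$ coordinates of $h_k$ are visible, then $\ecov=0$, and otherwise $\ecov\le B^2$. A union bound proves the inequality. \hfill$\square$

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
We use induction on $m$. For $m=0$, both sides equal the constant $A(\emptyset)$. For $m\ge1$, let $\E_m$ denote integration over $\theta_m$, and define
\[
A'(J)=\Big(1-\frac1q\Big)A(J)+\frac1q\,\E_mA(J\cup\{m\}),\qquad J\subseteq[m-1].
\]
This family satisfies the hypotheses with $m-1$ in place of $m$. By $A([m])\le A([m-1])$ and the weighted arithmetic--geometric mean inequality,
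\[
\big(\E_m[A([m])^q]\big)^{1/q}\le A([m-1])^{1-1/q}\,\big(\E_mA([m])\big)^{1/q}\le A'([m-1]).
\]
Taking $L_q$ norms and applying the induction hypothesis gives
\[
\|A([m])\|_q\le\|A'([m-1])\|_q\le\E A'(\mathcal J\cap[m-1])=\E A(\mathcal J).\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Write $m=m_k$ and $\Phi_k=(z_1,\dots,z_m)$, and let $\theta_j$ be the frequency and phase of $z_j$. Let $A(J)$ be the minimum in \eqref{eq:Ak} over vectors $\beta$ supported on $J$. Lemma~\ref{lem:thin} applies and gives $\|A_k\|_q\le\E A(\mathcal J)$.

We may assume that $g$ is a finite sum $\sum_ic_i\Kc_k(\cdot,v_i)$, because such sums are dense in $\Hc_{\Kc_k}$ and $\|\cdot\|_\rho\le\gamma^{-1/2}\|\cdot\|_{\Kc_k}$. Define a vector supported on $\mathcal J$ by
\[
\beta_j=\frac qm\,\mathbf 1\{j\in\mathcal J\}\sum_ic_iz_j(v_i).
\]
The definition \eqref{eq:Kk} of $\Kc_k$ gives
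\[
\E\sum_j\beta_jz_j=g,\qquad
\E|\beta|^2=\frac qm\sum_{i,i'}c_ic_{i'}\Kc_k(v_i,v_{i'})=\frac qm\|g\|_{\Kc_k}^2 .
\]
The random functions $\beta_jz_j$ are independent, so their variances add. Since $z_j^2\le2/\gamma$,
\[
\E A(\mathcal J)\le\E\Big\|h_k-\sum_j\beta_jz_j\Big\|_\rho^2+\lambda\,\E|\beta|^2
\le\|h_k-g\|_\rho^2+\Big(\frac2\gamma+\lambda\Big)\E|\beta|^2.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}
The argument follows \cite{Zhang,MR}. Let $U_0\sim\rho$ be an independent test point. For $0\le i\le M$, put $x_i=\Phi_k(U_i)$ and $y_i=h_k(U_i)$. Set
\[
H=\lambda MI+\sum_{i=1}^Mx_ix_i^\top,\qquad H_+=H+x_0x_0^\top,\qquad s=x_0^\top H^{-1}x_0 .
\]
The hypothesis gives $0\le s\le1$. The noiseless ridge fits without and with the test point are
\[
\beta_-=H^{-1}\sum_{i=1}^My_ix_i,\qquad\beta_+=H_+^{-1}\sum_{i=0}^My_ix_i .
\]
We have $\widehat\beta=\beta_-+H^{-1}\sum_{i\ge1}\xi_ix_i$ and $\sum_{i\ge1}(x_0^\top H^{-1}x_i)^2\le s$. Integrating out the noise therefore gives
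\begin{equation}\label{eq:split}
\E\|\widehat h_k-h_k\|_\rho^2\le\E(y_0-x_0^\top\beta_-)^2+\sigma^2\,\E s .
\end{equation}

\emph{First term.} From $H(\beta_+-\beta_-)=(y_0-x_0^\top\beta_+)x_0$ we obtain
\[
y_0-x_0^\top\beta_-=(1+s)(y_0-x_0^\top\beta_+).
\]
The vector $\beta_+$ is symmetric in the $M+1$ points and minimizes $\sum_{i=0}^M(y_i-x_i^\top\beta)^2+\lambda M|\beta|^2$. Hence, for every fixed $\beta$,
\[
\E(y_0-x_0^\top\beta_+)^2=\frac1{M+1}\E\sum_{i=0}^M(y_i-x_i^\top\beta_+)^2\le\|h_k-\beta^\top\Phi_k\|_\rho^2+\lambda|\beta|^2 .
\]
Since $(1+s)^2\le4$, the first term of \eqref{eq:split} is at most $4A_k$.

\emph{Second term.} From $H_+H^{-1}x_0=(1+s)x_0$ we obtain $s=(1+s)\,x_0^\top H_+^{-1}x_0\le2x_0^\top H_+^{-1}x_0$. By symmetry, and by Jensen's inequality for the convex function $Z\mapsto\tr Z^{-1}$ on positive definite matrices,
\begin{align*}
\E\,x_0^\top H_+^{-1}x_0
&=\frac{\E\tr(I-\lambda MH_+^{-1})}{M+1}
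\le\frac{\tr\big(I-\lambda M(\E H_+)^{-1}\big)}{M+1}\\
&=\tr\Big(G_k\big((M+1)G_k+\lambda MI\big)^{-1}\Big)
\le\frac1M\tr\big(G_k(G_k+\lambda I)^{-1}\big).
\end{align*}
Substituting both estimates into \eqref{eq:split} proves the lemma. \hfill$\square$

\end{document}
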